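\documentclass[reqno]{amsart}

\usepackage{amsfonts, amsmath, amsthm, amssymb, geometry, mathtools}
\usepackage[english]{babel}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\im}{\operatorname{Im}}

\title[Free sums as classical sums]{The free sum of a semicircular and a uniform variable as a classical sum: a construction and its sharp limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}


\begin{abstract}
By a theorem of Auer and Voit, the spectral distribution $\nu_t$ of free positive multiplicative Brownian motion is that of $\exp(\sqrt{t}\,\sigma+tu)$, where $\sigma$ is semicircular, $u$ is uniform, and the two are free.
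We construct one explicit pair $(S,U)$ of dependent real random variables such that $\exp(\sqrt{t}\,S+tU)$ has law $\nu_t$ for every $t>0$.
In fact, each real linear combination of $S$ and $U$ is distributed like the corresponding combination of $\sigma$ and $u$. We call such a random vector a classical model, and we determine how far the construction extends in two directions.
First, two free variables have a classical model whenever their distributions are log-concave or, more generally, Markov--Krein transforms of probability measures. No compactly supported distribution can be added to the latter class.
Second, a free triple consisting of $u$ and two semicircular variables has a classical model. In contrast, $u$ never has a classical model together with three bounded self-adjoint variables which are jointly free from $u$ and linearly independent modulo constants.
This bound is extracted from Auer's moment formula in terms of Stirling numbers.
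\end{abstract}

\maketitle

\section{Introduction}

Let $(\mathcal{A},\tau)$ be a $W^*$-probability space with a faithful trace, and let $(g_t)_{t\geq0}$ solve $dg_t=g_t\,dc_t$, $g_0=\mathbf{1}$, for a circular Brownian motion $(c_t)_{t\geq0}$.
The process $h_t:=g_{t/2}g_{t/2}^*$ is the {\it free positive multiplicative Brownian motion}.
Its spectral distributions $\nu_t$ were determined by Biane \cite{Biane1997}.
Auer and Voit \cite{AuerVoit} found by a random matrix argument that
\begin{equation}\label{eq_AV}
	\nu_t=\exp\left(\mu_{\operatorname{sc},2\sqrt{t}}\boxplus\Unif_{[-t/2,t/2]}\right)\,,\qquad t>0\,.
\end{equation}
Here $\mu_{\operatorname{sc},R}$ is the semicircle law on $[-R,R]$, and $\exp$ acts on measures by push-forward.
Auer then derived \eqref{eq_AV} from the moment formula (\cite{Auer} Theorem 1.2)
\begin{equation}\label{eq_Auer}
	\int_{\R}x^n\,d\left(\mu_{\operatorname{sc},2\sqrt{t}}\boxplus\Unif_{[-t,0]}\right)(x)
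	=n!\sum_{j=\lceil n/2\rceil}^n\frac{t^j}{j!(1+j)!}s(1+j,n+1-j)\,,
\end{equation}
in which $s(n,k)$ are the signed Stirling numbers of the first kind.

Formula \eqref{eq_AV} says that $h_t$ is distributed like $\exp(\sqrt{t}\,\sigma+tu)$, where $\sigma$ is standard semicircular, $u$ has distribution $\Unif_{[-1/2,1/2]}$, and $\sigma,u$ are free.
As for the classical log-normal laws, time enters only through the coefficients.
Our first result is that $\sigma$ and $u$ can be replaced, for all $t$ at once, by two {\it commuting} random variables.
For $\xi\in\R$ and $0<\eta<\pi$ set
$$
	F_1(\xi,\eta):=\frac{\eta\sinh\xi-\xi\sin\eta}{2\eta(\cosh\xi-\cos\eta)}\,,\qquad
	F_2(\xi,\eta):=\frac{(\xi^2+\eta^2)\sin\eta}{2\eta(\cosh\xi-\cos\eta)}\,.
$$

\begin{theorem}\label{thm_explicit}
	Let $U,H,\Theta$ be independent and uniformly distributed on $(-1/2,1/2)$, $(0,\pi)$ and $(0,2\pi)$, respectively.
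	The equation $F_1(\Xi,H)=U$ has a unique real solution $\Xi$.
	Put $V:=F_2(\Xi,H)$ and $S:=2\sqrt{V}\cos\Theta$.
	Then $\alpha S+\beta U$ is distributed like $\alpha\sigma+\beta u$ for all $\alpha,\beta\in\R$.
	In particular,
	\begin{equation}\label{eq_classical_nu}
		\exp\left(\sqrt{t}\,S+tU\right)\sim\nu_t\qquad\text{for all }t>0\,,
	\end{equation}
	and this property determines the law of $(S,U)$.
\end{theorem}

Our further results show how far this improvement of \eqref{eq_AV} can be pushed.
We call a random vector $(X_1,\dots,X_n)$ in $\R^n$ a {\it classical model} of self-adjoint elements $a_1,\dots,a_n\in\mathcal{A}$ if, for every $\alpha\in\R^n$, the law of $\sum_i\alpha_iX_i$ is the spectral distribution of $\sum_i\alpha_ia_i$.
Such a model exists precisely when the {\it Wigner distribution} of the tuple, i.e.\ the inverse Fourier transform of $\alpha\mapsto\tau(e^{i\sum_j\alpha_ja_j})$, is a positive measure.
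This is a strong requirement.
For Hermitian matrices with the normalized trace it forces commutativity, cf.\ \cite{SchwonnekWerner}, and it fails in every dimension $N\geq2$ for the random matrices used in \cite{AuerVoit}, see Remark \ref{rem_gap}.
A familiar noncommutative example is that of four free standard semicircular elements, which are modeled by the uniform distribution on the sphere of radius $2$ in $\R^4$.

The closest earlier results that we know are due to Hein\"avaara.
In \cite{Heinavaara2025} he attaches to two Hermitian matrices a positive measure on $\R^2$ which gives the traces of functions of all their linear combinations, after a certain averaging of the test function over dilations.
For two bounded free variables with distributions $\mu,\nu$, Theorem 1.4 of \cite{Heinavaara2026} states in effect that the Wigner distribution equals $\mu\otimes\nu-\partial_x^2\partial_y^2m$ with a positive measure $m$.
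Neither result decides whether the Wigner distribution of a free pair is itself positive.
Couplings of $\mu$ and $\nu$ also occur in the variational formula of Arizmendi and Johnston \cite{ArizmendiJohnston} for the logarithmic potential of $\mu\boxplus\nu$.
There the coupling depends on the point of evaluation and comes with an entropy term.

To describe which distributions may replace the two in Theorem \ref{thm_explicit}, write $G_\mu(z):=\int(z-x)^{-1}\,d\mu(x)$ and
$$
	\K:=\left\{\mu\in M^1(\R):\ \im\frac{G_\mu'(z)}{G_\mu(z)}\geq0\text{ for all }z\in\C^+\right\}\,.
$$
By \cite{FHS} Theorem 1.21, this is the class of monotonically selfdecomposable distributions, and $\mu\in\K$ if and only if
\begin{equation}\label{eq_MK}
	G_\mu(z)=\exp\left(-\int_\R\log(z-x)\,d\rho(x)\right)\,,\qquad z\in\C^+\,,
\end{equation}
for some $\rho\in M^1(\R)$ with $\int\log(1+|x|)\,d\rho(x)<\infty$.
In other words, $\K$ consists of the {\it Markov--Krein transforms} of probability measures, see \cite{Kerov}.
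Let $D_\gamma$ denote the push-forward under $x\mapsto\gamma x$.

\begin{theorem}\label{thm_pairs}
	Every probability measure with a log-concave density belongs to $\K$.
	For all $\mu,\nu\in\K$ there is a random vector $(X,Y)$ with
	\begin{equation}\label{eq_pair}
		\alpha X+\beta Y\sim D_\alpha(\mu)\boxplus D_\beta(\nu)\qquad\text{for all }\alpha,\beta\in\R\,.
	\end{equation}
\end{theorem}

The second assertion becomes false as soon as one compactly supported measure is added to $\K$:

\begin{theorem}\label{thm_maximal}
	Let $a,\sigma_1,\sigma_2\in\mathcal{A}$ be free and self-adjoint, where $\sigma_1,\sigma_2$ are standard semicircular and $a$ has the (compactly supported) distribution $\mu$.
	The following are equivalent:
	\begin{enumerate}[label=\textup{(\roman*)}]
		\item $\mu\in\K$.
		\item For every compactly supported $\nu\in\K$ there is a random vector $(X,Y)$ with \eqref{eq_pair}.
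		\item $(a,\sigma_1,\sigma_2)$ has a classical model.
	\end{enumerate}
\end{theorem}

Thus Theorem \ref{thm_explicit} has room for a second semicircular variable.
It has no room for a third variable, even if the variables other than $u$ are allowed an arbitrary joint distribution:

\begin{theorem}\label{thm_dimension}
	Let $u,y_1,\dots,y_d\in\mathcal{A}$ be self-adjoint.
	Assume that $u$ is uniformly distributed on an interval and free from $\{y_1,\dots,y_d\}$, and that $\mathbf{1},y_1,\dots,y_d$ are linearly independent.
	If $(u,y_1,\dots,y_d)$ has a classical model, then $d\leq2$.
	The value $d=2$ is attained by two free semicircular elements.
\end{theorem}

The bound depends on the uniform distribution: for semicircular $u$, the sphere in $\R^4$ gives an example with $d=3$.
We also obtain a sharp statement about several times for the additive process behind \eqref{eq_AV}.

\begin{corollary}\label{cor_times}
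	Let $(x_t)_{t\geq0}$ be a semicircular Brownian motion which is free from $u\sim\Unif_{[-1/2,1/2]}$, and put $z_t:=x_t+tu$, so that $e^{z_t}\sim\nu_t$.
	For $0<t_1<\dots<t_n$, the tuple $(z_{t_1},\dots,z_{t_n})$ has a classical model if and only if $n\leq3$.
\end{corollary}

All proofs are given in Section \ref{sec_2}.
They rest on the representation
$$
	\mu\boxplus\nu=\int_0^1\rho^\mu_{1-\lambda}\ast\rho^\nu_\lambda\,d\lambda
$$
of the free convolution of compactly supported measures as an average of classical convolutions, see Lemma \ref{lem_mixture}.
In general the $\rho^\mu_\lambda$ are only linear functionals on polynomials.
They are all positive exactly when $\mu\in\K$.

\section{Proof of the results}\label{sec_2}

Let $M^1_c(\R)$ be the set of compactly supported probability measures.
For $\mu\in M^1_c(\R)$ let $I_\mu$ be the convex hull of the support, $m_n(\mu)$ the moments, $\kappa_n(\mu)$ the free cumulants, and $C_\mu(w):=\sum_{n\geq1}\kappa_n(\mu)w^n$.
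Then $C_{\mu\boxplus\nu}=C_\mu+C_\nu$, $C_{D_\gamma(\mu)}(w)=C_\mu(\gamma w)$, and for large $|z|$
\begin{equation}\label{eq_GC}
	zG_\mu(z)=1+C_\mu(G_\mu(z))\,.
\end{equation}
We write $[w^n]f(w)$ for the coefficient of $w^n$ in $f$.
Integrate $-z^{n+1}G_\mu'(z)$ and $-z^nG_\mu'(z)/G_\mu(z)$ over a large circle and substitute $w=G_\mu(z)$, which reverses the orientation.
This gives the standard formulas
\begin{equation}\label{eq_Lagrange}
	m_n(\mu)=\frac{[w^n](1+C_\mu(w))^{n+1}}{n+1}\,,\qquad
	-\frac{G_\mu'(z)}{G_\mu(z)}=\sum_{n=0}^\infty\frac{[w^n](1+C_\mu(w))^n}{z^{n+1}}\,,
\end{equation}
the second one for large $|z|$.
For $\lambda\in[0,1]$ we define a linear functional $\rho_\lambda^\mu$ on $\R[x]$ by
\begin{equation}\label{eq_def_rho}
	\rho_\lambda^\mu(x^n):=[w^n](\lambda+C_\mu(w))^n\,,\qquad n\in\mathbb{N}_0\,.
\end{equation}
If $\mu$ has mean $0$ and variance $1$, then
\begin{equation}\label{eq_rho_low}
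	\rho_\lambda^\mu(x^2)=2\lambda\,,\qquad\rho_\lambda^\mu(x^4)=6\lambda^2+4\kappa_4(\mu)\lambda^3\,.
\end{equation}
For the standard semicircle law we have $C_\mu(w)=w^2$, and so
\begin{equation}\label{eq_rho_sc}
	\rho_\lambda^{\operatorname{sc}}(x^{2k})=\binom{2k}{k}\lambda^k\,,\qquad\rho_\lambda^{\operatorname{sc}}(x^{2k+1})=0\,.
\end{equation}
These are the moments of $2\sqrt{\lambda}\cos\Theta$ with $\Theta$ uniform on $(0,2\pi)$.

The theorems will follow from two lemmas.
The first one starts from a cumulant expansion which is also used in the proof of \cite{Heinavaara2026} Proposition 4.2, and separates the two measures by a beta integral.

\begin{lemma}\label{lem_mixture}
	For $\mu,\nu\in M^1_c(\R)$, $\alpha,\beta\in\R$ and $n\in\mathbb{N}_0$ we have
	\begin{equation}\label{eq_mixture}
		m_n\left(D_\alpha(\mu)\boxplus D_\beta(\nu)\right)
		=\sum_{j=0}^n\binom{n}{j}\alpha^j\beta^{n-j}\int_0^1\rho^\mu_{1-\lambda}(x^j)\,\rho^\nu_\lambda(x^{n-j})\,d\lambda\,.
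	\end{equation}
	Consequently, a random vector $(X,Y)$ satisfies \eqref{eq_pair} if and only if it is bounded and
	\begin{equation}\label{eq_joint}
		\E[p(X)q(Y)]=\int_0^1\rho^\mu_{1-\lambda}(p)\,\rho^\nu_\lambda(q)\,d\lambda\qquad\text{for all }p,q\in\R[x]\,.
	\end{equation}
\end{lemma}

\begin{proof}
	Since $\rho_\lambda^{D_\gamma(\mu)}(x^n)=\gamma^n\rho_\lambda^\mu(x^n)$, it suffices to prove \eqref{eq_mixture} for $\alpha=\beta=1$.
	Put $b_\mu(n,k):=[w^n]C_\mu(w)^k/k!$, which vanishes for $k>n$.
	By \eqref{eq_Lagrange} and \eqref{eq_def_rho},
	$$
		\frac{m_n(\mu)}{n!}=\sum_{k=0}^n\frac{b_\mu(n,k)}{(n-k+1)!}\,,\qquad
		\frac{\rho^\mu_\lambda(x^n)}{n!}=\sum_{k=0}^nb_\mu(n,k)\frac{\lambda^{n-k}}{(n-k)!}\,.
	$$
	We expand the powers of $C_\mu+C_\nu$ and use $\int_0^1\frac{(1-\lambda)^i\lambda^j}{i!\,j!}\,d\lambda=\frac{1}{(i+j+1)!}$ to get
	\begin{align*}
		\frac{m_n(\mu\boxplus\nu)}{n!}
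		&=\sum_{j=0}^n\sum_{k=0}^j\sum_{l=0}^{n-j}\frac{b_\mu(j,k)\,b_\nu(n-j,l)}{((j-k)+(n-j-l)+1)!}\\
		&=\sum_{j=0}^n\int_0^1\frac{\rho^\mu_{1-\lambda}(x^j)}{j!}\,\frac{\rho^\nu_\lambda(x^{n-j})}{(n-j)!}\,d\lambda\,.
	\end{align*}
	The last assertion follows by comparing the coefficients of $\alpha^j\beta^{n-j}$, because moments determine the measures in $M^1_c(\R)$.
\end{proof}

The second lemma concerns positivity.
It uses two known facts about $\mu,\nu\in M_c^1(\R)$.
First, by \cite{NicaSpeicher}, for each $T\geq1$ there is a measure $\mu^{\boxplus T}\in M^1_c(\R)$ with cumulant series $TC_\mu$, and
$$
	\mu_\lambda:=D_\lambda\left(\mu^{\boxplus1/\lambda}\right)\,,\qquad0<\lambda\leq1\,,
$$
is the distribution of the compression of an element with distribution $\mu$ by a free projection of trace $\lambda$.
In particular, $\mu_\lambda$ is supported in $I_\mu$.
Second, by \cite{Biane1998} and \cite{BelinschiBercovici}, there are analytic {\it subordination functions} $\omega_1,\omega_2,\omega\colon\C^+\to\C^+$, each asymptotic to $iy$ at $z=iy$ as $y\to\infty$, such that
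\begin{equation}\label{eq_subord}
	G_{\mu\boxplus\nu}=G_\mu\circ\omega_1=G_\nu\circ\omega_2\,,\qquad G_{\mu^{\boxplus T}}=G_\mu\circ\omega\,.
\end{equation}
We consider the meromorphic function $Q_\mu(z):=z+G_\mu(z)/G_\mu'(z)$.
Differentiating \eqref{eq_GC} shows that
\begin{equation}\label{eq_Q}
	Q_\mu(z)=C_\mu'(G_\mu(z))\qquad\text{for large }|z|\,.
\end{equation}

\begin{lemma}\label{lem_positive}
	Let $\mu,\nu\in M^1_c(\R)$.
	\begin{enumerate}[label=\textup{(\alph*)}]
		\item If $\rho_1^\mu(p^2)\geq0$ for all $p\in\R[x]$, then $\mu\in\K$.
		\item $\mu\in\K$ if and only if $Q_\mu$ is analytic on $\C^+$ with $\im Q_\mu\leq0$.
		\item If $\mu,\nu\in\K$, then $\mu\boxplus\nu\in\K$.
		\item If $\mu\in\K$, then each $\rho_\lambda^\mu$, $\lambda\in[0,1]$, is given by a probability measure on $I_\mu$, which we denote by the same symbol.
		It depends weakly continuously on $\lambda$, and $\int_0^\lambda\rho_r^\mu\,dr=\lambda\mu_\lambda$ for $0<\lambda\leq1$.
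	\end{enumerate}
\end{lemma}

We first derive the results of the introduction and return to this lemma afterwards.

\begin{proof}[Proof of Theorem \ref{thm_pairs}]
	Let $\mu$ have a log-concave density $f$, and let $h>0$ and $z\in\C^+$.
	Since $G_\mu(z+h)=\int f(x+h)(z-x)^{-1}\,dx$, we have
	\begin{align*}
		\im\left(G_\mu(z+h)\overline{G_\mu(z)}\right)
		&=\im z\iint_{\R^2}\frac{(y-x)f(x+h)f(y)}{|z-x|^2|z-y|^2}\,dxdy\\
		&=\im z\iint_{x<y}\frac{(y-x)\big(f(x+h)f(y)-f(x)f(y+h)\big)}{|z-x|^2|z-y|^2}\,dxdy\,.
	\end{align*}
	The last integrand is nonnegative by log-concavity.
	Dividing by $h$ and letting $h\downarrow0$ gives $\im(G_\mu'(z)\overline{G_\mu(z)})\geq0$, i.e.\ $\mu\in\K$.

	Next, let $\mu,\nu\in\K$ have compact support.
	By Lemma \ref{lem_positive}(d) we may choose $\Lambda$ uniformly in $[0,1]$ and then, conditionally on $\Lambda$, choose
	\begin{equation}\label{eq_construction}
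		X\sim\rho^\mu_{1-\Lambda}\quad\text{and}\quad Y\sim\rho^\nu_\Lambda\quad\text{independently}\,.
	\end{equation}
	This pair is bounded and satisfies \eqref{eq_joint}, hence \eqref{eq_pair}.

	Finally, let $\mu,\nu\in\K$ be arbitrary.
	In \eqref{eq_MK}, replace $\rho$ by its image under the truncation $x\mapsto\max(-n,\min(x,n))$.
	The resulting function maps $\C^+$ to $\C^-$, is asymptotic to $1/z$, and continues analytically with real values across $\R\setminus[-n,n]$.
	It is therefore the Cauchy transform of some $\mu^{(n)}\in\K\cap M^1_c(\R)$.
	By dominated convergence $G_{\mu^{(n)}}\to G_\mu$ on $\C^+$, so $\mu^{(n)}\to\mu$ weakly.
	Approximate $\nu$ in the same way.
	The pairs \eqref{eq_construction} for $(\mu^{(n)},\nu^{(n)})$ form a tight sequence, since their marginals converge.
	As $\boxplus$ is weakly continuous \cite{BercoviciVoiculescu}, any limit point satisfies \eqref{eq_pair}.
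\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_explicit}]
	We identify the pair \eqref{eq_construction} for $\mu=\Unif_{[-1/2,1/2]}$ and $\nu=\mu_{\operatorname{sc},2}$.
	Both measures are log-concave.
	The function $G_\mu(z)=\log\frac{z+1/2}{z-1/2}$ maps $\C^+$ conformally onto the strip $\Sigma:=\{-\pi<\im w<0\}$, with inverse $K(w)=\frac12\coth\frac{w}{2}$.
	Hence $C(w):=C_\mu(w)=wK(w)-1$ is analytic in a neighborhood of $\overline{\Sigma}$.
	By \eqref{eq_Q}, Lemma \ref{lem_positive}(b) and the open mapping theorem, $\im C'<0$ on $\Sigma$.
	For $\im z\geq0$ put
	$$
		\Phi_z(w):=zw-C(w)\,.
	$$
	Then $\im\Phi_z'>0$ on $\Sigma$.
	Integration along segments shows that $\Phi_z$ is injective on $\Sigma$.

	For $w=\xi-i\eta\in\Sigma$ we have $K(w)=\frac{\sinh\xi+i\sin\eta}{2(\cosh\xi-\cos\eta)}$.
	Thus, for real $x$ and $\lambda$,
	\begin{equation}\label{eq_equiv}
		\Phi_x(w)=\lambda\iff x=K(w)-\frac{1-\lambda}{w}\iff x=F_1(\xi,\eta),\ \ 1-\lambda=F_2(\xi,\eta)\,.
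	\end{equation}
	In particular $F_1(\xi,\eta)=-\im C(w)/\eta$, so that $\partial_\xi F_1>0$.
	Moreover, $F_1(\xi,\eta)\to\pm1/2$ as $\xi\to\pm\infty$.
	For $|x|<1/2$ the equation $F_1(\xi,\eta)=x$ therefore has a unique solution $\xi(x,\eta)$, which is smooth in $(x,\eta)$.
	Set
	$$
		w_x(\eta):=\xi(x,\eta)-i\eta\,,\qquad\ell_x(\eta):=\Phi_x(w_x(\eta))=1-F_2(\xi(x,\eta),\eta)\,.
	$$
	Taking imaginary parts in $w_x'=\ell_x'/\Phi_x'(w_x)$ gives $\ell_x'>0$.
	Also $\ell_x(\eta)\to1$ as $\eta\uparrow\pi$, because $F_2(\xi,\eta)\to0$ uniformly in $\xi$.

	Now fix $\lambda\in(0,1)$ and let $W(z):=\lambda G_{\mu_\lambda}(z)=G_{\mu^{\boxplus1/\lambda}}(z/\lambda)$.
	By \eqref{eq_subord}, $W$ maps $\C^+$ into $\Sigma$.
	By \eqref{eq_GC} and analytic continuation, $\Phi_z(W(z))=\lambda$ on $\C^+$.
	Since $\im W$ is bounded, $\lambda\mu_\lambda$ is absolutely continuous with density $-\pi^{-1}\im W(x+i0)$, where the boundary value exists and is finite for almost all $x$.
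	Fix such an $x\in(-1/2,1/2)$.
	There are two cases.
	\begin{itemize}
		\item Suppose $\lambda=\ell_x(\eta)$ for some $\eta\in(0,\pi)$.
		By the implicit function theorem, the equation $\Phi_z(w)=\lambda$ has a solution in $\Sigma$ which tends to $w_x(\eta)$ as $z\to x$.
		By injectivity this solution is $W(z)$ for $z\in\C^+$.
		So the density at $x$ is $\eta/\pi$.
		\item Otherwise $\ell_x>\lambda$ on $(0,\pi)$.
		The point $w=W(x+i0)\in\overline{\Sigma}$ solves $\Phi_x(w)=\lambda$, so $w\notin\Sigma$ by \eqref{eq_equiv}.
		If $\im w=-\pi$, then $K(w)$ is real and $(1-\lambda)/w$ is not, which contradicts $x=K(w)-(1-\lambda)/w$.
		So $w$ is real and the density at $x$ is $0$.
	\end{itemize}
	In both cases the density equals $\mathbb{P}(\ell_x(H)\leq\lambda)$.
	As $1-V=\ell_U(H)$, Lemma \ref{lem_positive}(d) gives
	$$
		\mathbb{P}(U\in B,\ 1-V\leq\lambda)=\lambda\mu_\lambda(B)=\int_0^\lambda\rho_r^\mu(B)\,dr
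	$$
	for all Borel sets $B$ and all $\lambda\in(0,1)$.
	Hence $V$ is uniform on $[0,1]$, and $U$ has conditional law $\rho^\mu_{1-V}$ given $V$.
	By \eqref{eq_rho_sc}, $(U,S)$ is the pair \eqref{eq_construction} with $\Lambda=V$.
	This proves the assertion on $\alpha S+\beta U$, and \eqref{eq_classical_nu} follows from \eqref{eq_AV}.

	Any pair with property \eqref{eq_classical_nu} is bounded, as one sees from two values of $t$.
	Its mixed moments can be read off from $\E[(\sqrt{t}\,S+tU)^n]$, $n\in\mathbb{N}_0$, viewed as polynomials in $\sqrt{t}$.
	This proves uniqueness.
\end{proof}

\begin{remark}\label{rem_gap}
	Some assumption on $\mu$ is needed even for a single semicircular partner.
	Let $a\in\mathcal{A}$ have distribution $\mu$ and be free from $\sigma$, and suppose that $(X,Y)$ is a classical model of $(a,\sigma)$.
	We have $\tau(a^j\sigma a^k\sigma)=m_j(\mu)m_k(\mu)$.
	Comparing the coefficients of $\beta^2$ in $\E[(X+\beta Y)^{l+2}]=\tau((a+\beta\sigma)^{l+2})$ therefore gives
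	$$
		\E[X^lY^2]=\frac{1}{l+1}\sum_{j=0}^lm_j(\mu)m_{l-j}(\mu)=\int_0^1\iint(\theta x+(1-\theta)x')^l\,d\mu(x)\,d\mu(x')\,d\theta\,.
	$$
	On the left we have the moments of a measure which is absolutely continuous w.r.t.\ $\mu$.
	On the right we have the moments of a measure with support $I_\mu$.
	So the support of $\mu$ is an interval.
	The same computation applies to a deterministic Hermitian $N\times N$ matrix $a$, a normalized GUE matrix $\sigma$ and $\tau=N^{-1}\E\operatorname{Tr}$, and there it forces $a$ to be scalar.
	In particular, for $N\geq2$ the equispaced drift matrix of \cite{AuerVoit} and a GUE matrix have no classical model.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm_maximal}]
	Assume (i).
	Then (ii) holds by Theorem \ref{thm_pairs}.
	For (iii), take $\Lambda$ and $X$ as in \eqref{eq_construction}, take an independent uniform angle $\Theta$, and put
	$$
		(S_1,S_2):=2\sqrt{\Lambda}\,(\cos\Theta,\sin\Theta)\,.
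	$$
	For each $\phi\in\R$, conditionally on $\Lambda$, the variable $S_1\cos\phi+S_2\sin\phi=2\sqrt{\Lambda}\cos(\Theta-\phi)$ is independent of $X$ and has law $\rho_\Lambda^{\operatorname{sc}}$.
	By Lemma \ref{lem_mixture}, $(X,S_1\cos\phi+S_2\sin\phi)$ is thus a classical model of $(a,\sigma_1\cos\phi+\sigma_2\sin\phi)$.
	As $\phi$ is arbitrary, (iii) follows.

	For the converse directions we show that each of (ii) and (iii) implies
	\begin{equation}\label{eq_test}
		\int_0^1\rho^\mu_{1-\lambda}(p^2)\,q(\lambda)^2\,d\lambda\geq0\qquad\text{for all }p,q\in\R[x]\,.
	\end{equation}
	This suffices.
	Indeed, $\rho^\mu_{1-\lambda}(p^2)$ is a polynomial in $\lambda$.
	Choosing $q(\lambda)=\sqrt{2m+1}\,(1-\lambda)^m$ and letting $m\to\infty$, we get $\rho_1^\mu(p^2)\geq0$, and Lemma \ref{lem_positive}(a) yields (i).

	Assume (iii), with classical model $(X,S_1,S_2)$, and put $V:=(S_1^2+S_2^2)/4$.
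	By \eqref{eq_joint} and \eqref{eq_rho_sc},
	$$
		\E\left[p(X)^2(S_1\cos\phi+S_2\sin\phi)^{2k}\right]=\binom{2k}{k}\int_0^1\rho^\mu_{1-\lambda}(p^2)\lambda^k\,d\lambda\,.
	$$
	The average of the left hand side over $\phi\in(0,2\pi)$ is $\binom{2k}{k}\E[p(X)^2V^k]$.
	Hence the integral in \eqref{eq_test} equals $\E[p(X)^2q(V)^2]\geq0$.

	Assume (ii).
	For $0<\varepsilon<1$ let $\nu$ be the beta distribution on $[0,1]$ with parameters $(\varepsilon,1-\varepsilon)$.
	Its moments are $\varepsilon(\varepsilon+1)\cdots(\varepsilon+n-1)/n!$.
	Therefore $G_\nu(z)=z^{-1}(1-1/z)^{-\varepsilon}$ and
	$$
		-\frac{G_\nu'(z)}{G_\nu(z)}=\frac{1-\varepsilon}{z}+\frac{\varepsilon}{z-1}\,,
	$$
	so $\nu\in\K$.
	For fixed $n\geq1$ and $\varepsilon\downarrow0$ we have $m_n(\nu)=\varepsilon/n+O(\varepsilon^2)$.
	The same expansion holds for $\kappa_n(\nu)$, which differs from $m_n(\nu)$ by products of at least two moments of positive order.
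	By \eqref{eq_def_rho}, $\rho_\lambda^\nu(x^n)=\varepsilon\lambda^{n-1}+O(\varepsilon^2)$ uniformly in $\lambda\in[0,1]$, and thus
	$$
		\rho_\lambda^\nu\left(xq(x)^2\right)=\varepsilon q(\lambda)^2+O(\varepsilon^2)\,.
	$$
	Let $(X,Y)$ satisfy \eqref{eq_pair} for $\mu$ and $\nu$.
	Since $Y\geq0$, formula \eqref{eq_joint} gives
	$$
		0\leq\varepsilon^{-1}\E\left[p(X)^2\,Yq(Y)^2\right]=\int_0^1\rho^\mu_{1-\lambda}(p^2)\,q(\lambda)^2\,d\lambda+O(\varepsilon)\,.
	$$
	Letting $\varepsilon\downarrow0$ proves \eqref{eq_test}.
\end{proof}

The obstruction behind Theorem \ref{thm_dimension} is located at the endpoints of the uniform distribution.
We detect it with high moments of $u$, which \eqref{eq_Auer} provides exactly.

\begin{proof}[Proof of Theorem \ref{thm_dimension}]
	The value $d=2$ is attained by Theorems \ref{thm_pairs} and \ref{thm_maximal}.
	For the bound, note that affine images of a tuple with a classical model again have one.
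	So we may assume that $u$ has distribution $\mu=\Unif_{[0,1]}$, that $\tau(y_i)=0$, and that $\tau(y_iy_j)=\delta_{ij}$.
	Put
	$$
		A_k(l):=\int_0^1\rho^\mu_{1-\lambda}(x^l)\,\lambda^k\,d\lambda\,,\qquad k,l\in\mathbb{N}_0\,.
	$$
	By \eqref{eq_mixture} and \eqref{eq_rho_sc}, the left hand side of \eqref{eq_Auer} equals
	$$
		\sum_{2k+l=n}\frac{n!}{(k!)^2\,l!}(-1)^lt^{k+l}A_k(l)\,.
	$$
	We compare coefficients and use $|s(N+1,k+1)|=N!\,e_k(1,\frac12,\dots,\frac1N)$, where $e_k$ is the $k$-th elementary symmetric polynomial.
	This gives
	\begin{equation}\label{eq_A}
		A_k(l)=\frac{(k!)^2\,l!\,|s(k+l+1,k+1)|}{(k+l)!\,(k+l+1)!}
		=\frac{(k!)^2\,l!}{(k+l+1)!}\,e_k\left(1,\tfrac12,\dots,\tfrac{1}{k+l}\right)\,.
	\end{equation}
	Since $\sum_ii^{-2}<\infty$, we have $e_k(1,\frac12,\dots,\frac1N)\sim(\log N)^k/k!$ for fixed $k$.
	Hence, as $l\to\infty$,
	\begin{equation}\label{eq_A_asymp}
		A_2(l)\sim\frac{2\log^2l}{l^3}\,,\qquad A_3(l)\sim\frac{6\log^3l}{l^4}=o(A_2(l))\,.
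	\end{equation}
	Moreover, \eqref{eq_A} with $k=1$ yields
	\begin{equation}\label{eq_A_diff}
		A_1(l)-A_1(l+1)=\frac{2\sum_{i=1}^{l+1}i^{-1}}{(l+1)(l+2)(l+3)}-\frac{1}{(l+2)^2(l+3)}\sim\frac{2\log l}{l^3}\,.
	\end{equation}

	Now let $(U,Y)$, with $Y\in\R^d$, be a classical model of $(u,y_1,\dots,y_d)$.
	For a unit vector $\theta\in\R^d$, the element $y_\theta:=\sum_i\theta_iy_i$ is free from $u$ and has mean $0$ and variance $1$.
	By \eqref{eq_joint} and \eqref{eq_rho_low},
	$$
		\E\left[U^l\langle\theta,Y\rangle^2\right]=2A_1(l)\,,\qquad
		\E\left[U^l\langle\theta,Y\rangle^4\right]=6A_2(l)+4\kappa_4(y_\theta)A_3(l)\,,
	$$
	where $\kappa_4(y_\theta)$ is bounded in $\theta$.
	The averages of $\langle\theta,Y\rangle^2$ and $\langle\theta,Y\rangle^4$ over the unit sphere are $|Y|^2/d$ and $3|Y|^4/(d(d+2))$.
	With \eqref{eq_A_asymp} and \eqref{eq_A_diff} we obtain
	$$
		\E\left[U^l(1-U)|Y|^2\right]\sim\frac{4d\log l}{l^3}\,,\qquad
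		\E\left[U^l|Y|^4\right]\sim\frac{4d(d+2)\log^2l}{l^3}\,,
	$$
	while $\E[U^l(1-U)^2]\sim2/l^3$.
	Since $U\geq0$, the Cauchy--Schwarz inequality gives
	$$
		\E\left[U^l(1-U)|Y|^2\right]^2\leq\E\left[U^l(1-U)^2\right]\,\E\left[U^l|Y|^4\right]\,.
	$$
	Multiplying by $l^6/\log^2l$ and letting $l\to\infty$, we arrive at $16d^2\leq8d(d+2)$, i.e.\ $d\leq2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_times}]
	Put $T:=t_n$.
	The elements $z_{t_i}-\frac{t_i}{T}z_T=x_{t_i}-\frac{t_i}{T}x_T$, $i<n$, are linearly independent, orthogonal to $x_T$, and form a semicircular family together with $x_T$.
	Orthonormalizing them, we get standard semicircular elements $\sigma_1,\dots,\sigma_{n-1}$ such that $u,x_T,\sigma_1,\dots,\sigma_{n-1}$ are free.
	Thus $(z_{t_1},\dots,z_{t_n})$ is an invertible linear image of the free tuple $(z_T,\sigma_1,\dots,\sigma_{n-1})$.
	The distribution of $z_T$ lies in $\K$ by Theorem \ref{thm_pairs} and Lemma \ref{lem_positive}(c).
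	So Theorem \ref{thm_maximal} provides a classical model for $n\leq3$.

	For the converse, let $a_1,\dots,a_r\in\mathcal{A}$ be free with mean $0$ and variance $1$, and let $(X_1,\dots,X_r)$ be a classical model.
	By \eqref{eq_joint} and \eqref{eq_rho_low}, we have $\E[X_i^4]=2+\kappa_4(a_i)$, and $\E[X_i^2X_j^2]=2/3$ for $i\neq j$.
	Therefore
	\begin{equation}\label{eq_fourth}
		0\leq\operatorname{Var}\left(X_1^2+\dots+X_r^2\right)=\sum_{i=1}^r\kappa_4(a_i)+\frac{r(4-r)}{3}\,.
	\end{equation}
	As $\kappa_4(z_T)=-T^4/720<0$ and $\kappa_4(\sigma_i)=0$, the tuple $(z_T/\tau(z_T^2)^{1/2},\sigma_1,\sigma_2,\sigma_3)$ violates \eqref{eq_fourth}.
	This excludes $n\geq4$.
\end{proof}

\begin{remark}
	Theorem \ref{thm_pairs} does not extend to all triples from $\K$.
	The arcsine law belongs to $\K$, being an affine image of the beta distribution with $\varepsilon=1/2$ above.
	With variance $1$ it has $\kappa_4=-1/2$, so three free copies violate \eqref{eq_fourth}.
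	For log-concave distributions, Theorem \ref{thm_dimension} rules out an extension to all quadruples.
	We do not know whether every free triple of log-concave variables has a classical model.
\end{remark}

Only Lemma \ref{lem_positive} is still to be proved.
Parts (a) and (b) are reformulations of the Markov--Krein correspondence \cite{Kerov,FHS}, and we include the short arguments.

\begin{proof}[Proof of Lemma \ref{lem_positive}]
	By \eqref{eq_Lagrange} and \eqref{eq_def_rho}, for large $|z|$,
	\begin{equation}\label{eq_rho_one}
		-\frac{G_\mu'(z)}{G_\mu(z)}=\sum_{n=0}^\infty\frac{\rho_1^\mu(x^n)}{z^{n+1}}\,.
	\end{equation}
	The left hand side is analytic on $\C\setminus I_\mu$ and real on $\R\setminus I_\mu$, since $G_\mu$ has no zeros outside $I_\mu$.

	(a) By Hamburger's theorem, the numbers $\rho_1^\mu(x^n)$ are the moments of some $\rho\in M^1(\R)$.
	They grow at most exponentially by \eqref{eq_rho_one}, so $\rho$ has compact support.
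	Then $G_\rho=-G_\mu'/G_\mu$ near infinity, hence on $\C^+$, and $\mu\in\K$.

	(b) Let $\mu\in\K$.
	Then $-G_\mu'/G_\mu$ has nonpositive imaginary part on $\C^+$ and is asymptotic to $1/z$.
	It is thus the Cauchy transform of some $\rho\in M^1(\R)$.
	By Stieltjes inversion $\rho$ is supported in $I_\mu$, and by \eqref{eq_rho_one} it represents $\rho_1^\mu$.
	Every Cauchy transform of a probability measure satisfies $\im(1/G_\rho(z))\geq\im z$ on $\C^+$.
	So $Q_\mu(z)=z-1/G_\rho(z)$ is analytic there with $\im Q_\mu\leq0$.
	Conversely, if $Q_\mu$ has these properties, then $G_\mu'(z)/G_\mu(z)=-1/(z-Q_\mu(z))\in\C^+$ for $z\in\C^+$.

	(c) By \eqref{eq_subord}, \eqref{eq_Q} and the additivity of the cumulant series,
	$$
		Q_{\mu\boxplus\nu}=Q_\mu\circ\omega_1+Q_\nu\circ\omega_2\,,\qquad Q_{\mu^{\boxplus T}}=T\,Q_\mu\circ\omega
	$$
	at $z=iy$ for large $y$.
	By the identity theorem these formulas hold on $\C^+$.
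	Now (b) shows that $\mu\boxplus\nu\in\K$, and also that $\mu^{\boxplus T}\in\K$ for all $T\geq1$.

	(d) Let $0<\lambda\leq1$.
	The class $\K$ is invariant under $D_\lambda$, so $\mu_\lambda\in\K$ by the proof of (c).
	From $C_{\mu_\lambda}(w)=\lambda^{-1}C_\mu(\lambda w)$ we get
	$$
		\rho_1^{\mu_\lambda}(x^n)=[w^n](\lambda+C_\mu(w))^n=\rho_\lambda^\mu(x^n)\,.
	$$
	By the proof of (b), $\rho_\lambda^\mu$ is therefore a probability measure on $I_{\mu_\lambda}\subset I_\mu$.
	The functional $\rho_0^\mu$ is the Dirac measure at the mean of $\mu$.
	Weak continuity follows because all moments are polynomials in $\lambda$.
	Finally, \eqref{eq_Lagrange} and $[w^n]C_\mu(w)^{n+1}=0$ give
	$$
		\lambda\,m_n(\mu_\lambda)=\frac{[w^n](\lambda+C_\mu(w))^{n+1}}{n+1}=\int_0^\lambda\rho_r^\mu(x^n)\,dr
	$$
	for all $n\in\mathbb{N}_0$, which is the last claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ArizmendiJohnston}
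O. Arizmendi and S. G. G. Johnston,
{\it Free probability via entropic optimal transport},
arXiv preprint (2023).

\bibitem{Auer}
M. Auer,
{\it Free positive multiplicative Brownian motion and the free additive convolution of semicircle and uniform distribution},
arXiv preprint (May 2025).

\bibitem{AuerVoit}
M. Auer and M. Voit,
{\it An explicit formula for free multiplicative Brownian motions via spherical functions},
Indag. Math. (2025).

\bibitem{BelinschiBercovici}
S. T. Belinschi and H. Bercovici,
{\it Atoms and regularity for measures in a partially defined free convolution semigroup},
Math. Z. 248 (2004), 665--674.

\bibitem{BercoviciVoiculescu}
H. Bercovici and D. Voiculescu,
{\it Free convolution of measures with unbounded support},
Indiana Univ. Math. J. 42 (1993), 733--773.

\bibitem{Biane1997}
P. Biane,
{\it Segal--Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems},
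J. Funct. Anal. 144 (1997), 232--286.

\bibitem{Biane1998}
P. Biane,
{\it Processes with free increments},
Math. Z. 227 (1998), 143--174.

\bibitem{FHS}
U. Franz, T. Hasebe and S. Schlei{\ss}inger,
{\it Monotone increment processes, classical Markov processes, and Loewner chains},
Dissertationes Math. 552 (2020). Theorem numbers refer to arXiv:1811.02873.

\bibitem{Heinavaara2025}
O. Hein\"avaara,
{\it Tracial joint spectral measures},
Invent. Math. 239 (2025).

\bibitem{Heinavaara2026}
O. Hein\"avaara,
{\it Convolution comparison measures},
arXiv:2602.10373 (2026).

\bibitem{Kerov}
S. Kerov,
{\it Interlacing measures},
in: Kirillov's Seminar on Representation Theory, Amer. Math. Soc. Transl. Ser. 2, vol. 181 (1998), 35--83.

\bibitem{NicaSpeicher}
A. Nica and R. Speicher,
{\it On the multiplication of free $N$-tuples of noncommutative random variables},
Amer. J. Math. 118 (1996), 799--837.

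\bibitem{SchwonnekWerner}
R. Schwonnek and R. F. Werner,
{\it Properties of the Wigner distribution for $n$ arbitrary operators},
arXiv:1802.08343 (2018).

\end{thebibliography}

\end{document}
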